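# Ergodic dependence costs a confidence level: minimax estimation of density derivatives and other parameters for stationary processes with conditional densities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine what is lost when an independent sample is replaced by $n$ observations of a stationary ergodic process having conditional densities given its past. Dependence is measured by a drift $\delta$. This is the root mean square Hellinger distance between the averaged conditional densities and the marginal density, augmented by a term that penalizes very concentrated conditional densities. Let $10n^{-1/2}\le\delta\le1/25$. For every family of densities and every parameter with values in a separable metric space, we prove that minimax estimation at confidence $95\%$ under drift at most $\delta$ is equivalent to minimax estimation from independent data at confidence $1-e^{-n\delta^2}$. The equivalence holds up to universal factors in the error, the sample size and the exponent. No mixing condition is used, and the estimator need not know $\delta$. For affine parameters of a convex family bounded by a multiple of one of its members, the minimax error has the order of the independent-sample error plus a modulus of continuity at $\delta$. For a derivative $\partial^\beta f$ over a Hölder ball of order $s>|\beta|$ on $[0,1]^d$, this gives the $L_2$ rate $n^{-(s-|\beta|)/(2s+d)}+\delta^{(s-|\beta|)/s}$.

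**Keywords:** density derivatives; ergodicity; minimax quantiles; martingales; Poisson embedding; mode estimation

**Mathematics Subject Classification:** 60G10, 62C20, 62G05, 62G07

## 1. Introduction

Partial derivatives of a density are needed to locate its modes, to select bandwidths and to construct nonparametric filters. For independent observations their optimal estimation rates are classical, and wavelet estimators attain them [2, 3]. Many density estimation results have been extended to time series under quantitative mixing conditions; see, for instance, [4, 5].

Ergodicity is a weaker assumption and is often easier to check. By itself it does not permit universally consistent density estimation [6]. Consistency becomes possible when each observation has a conditional density $f_i$ given the past; early work in this direction is [7]. Didi and Bouzebda [1] study linear wavelet estimators of $\partial^\beta f$ in this setting, with the aim of recovering the theory for independent data. They split the stochastic error into a martingale and a term driven by the drift $n^{-1}\sum_i f_i-f$. The martingale behaves as it does under independence. The drift tends to zero, and it does not appear in their rate for the integrated squared error. However, the ergodic theorem supplies no rate [8].

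This leaves a basic question. Given the size of the drift, how well can a parameter be estimated, and when does the rate for independent data survive?

We answer this question for all models and all separable metric losses at once. Theorem 3.1 states that a drift of size $\delta$ costs as much as demanding, for independent data, a failure probability $e^{-n\delta^2}$. Both directions hold, up to universal constants. The lower bound uses stationary ergodic processes whose marginal density lies exactly in the model. Thus the minimax problem for ergodic data reduces to the study of minimax quantiles for independent data, a subject developed systematically in [9].

The closest general results known to us are of two kinds. The robust tests of Le Cam and Birgé [10] tolerate Hellinger perturbations, and lead to bounds for Hellinger loss and for linear functionals [11]. There are also comparisons of unordered samples with independent ones. De Bernardini, Gallesco and Popov [12] use a Poisson embedding for Markov chains with smooth transition densities close to the invariant law. Han and Niles-Weed [13] use orthogonal expansions for independent, non-identically distributed observations. Our upper bound uses both a Poisson embedding and an orthogonal expansion. It allows arbitrary dependence on the past and covers the range $n\delta^2\to\infty$, where the sample need not be contiguous to an independent one. We know of no earlier two-sided result for arbitrary models.

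Section 2 defines the minimax radii and the drift. Section 3 states the main results. Section 4 treats partial derivatives and the mode, and Section 5 discusses limitations. Proofs are in Appendix A.

**Notation.** The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We write $Pg=\int g\,dP$, $P^m$ for a product measure, and $\mathrm{KL}$ for relative entropy. A *random $m$-tuple* from a finite set is a uniformly distributed ordered tuple $S$ of $m$ distinct elements. The corresponding subsample of $x$ is $x_S$.

## 2. Mathematical background

### 2.1. Minimax radii for independent samples

Let $\mathcal F$ be any family of densities on $\mathbb R^d$. Let $\theta:\mathcal F\to\Theta$ be any map into a separable metric space $(\Theta,\rho)$. An estimator is a measurable function of the data and of an independent random seed.

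For $u>0$, let $R(n,u)\in[0,\infty]$ be the infimum of the radii $r$ for which some estimator $t$, based on $n$ independent observations, satisfies
$$\sup_{f\in\mathcal F}\mathbb P_f\{\rho(t,\theta(f))>r\}\le e^{-u}.$$
This quantity is nondecreasing in $u$. We write $r_n=R(n,\log 20)$ for the radius at confidence $95\%$.

### 2.2. The drift of a process

Let $X_1,\dots,X_n$ be adapted to a filtration $(\mathcal G_i)$. Suppose that each $X_i$ has density $f$ and has a jointly measurable conditional density $f_i$ given $\mathcal G_{i-1}$. Then, almost surely, $f_i=0$ almost everywhere on $\{f=0\}$. Put $\bar f_n=n^{-1}\sum_{i=1}^n f_i$, and define
$$\Delta_n^2=\Delta_{n,1}^2+\Delta_{n,2}^2,$$
where
$$\Delta_{n,1}^2=\int\Big(\sqrt{\bar f_n}-\sqrt f\Big)^2,\qquad \Delta_{n,2}^2=\frac1n\sum_{i=1}^n\int f_i\min\Big(1,\frac{f_i}{nf}\Big).$$

The first term quantifies the convergence $\bar f_n\to f$ assumed in [1]. The second has expectation $O(1/n)$ whenever $\mathbb E\int f_i^2/f$ is bounded. For independent data with the natural filtration, $\Delta_n^2=1/n$.

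## 3. Assumptions and main results

We use the following assumptions on the observations.

**(H.1)** Each $X_i$ has the same density $f\in\mathcal F$ and has a conditional density given $\mathcal G_{i-1}$.

**(H.2)** The process $(X_i)_{i\in\mathbb Z}$ is stationary and ergodic, and $\mathcal G_i=\sigma(X_j:j\le i)$.

**(H.3)** $\mathbb E\Delta_n^2\le\delta^2$.

Assumption (H.3) only records the speed of a convergence that always holds.

**Lemma 3.1.** *Under (H.1) and (H.2), $\Delta_n\to0$ almost surely and in mean square.*

Let $R^{\mathrm{erg}}(n,\delta)$ be the infimum of the radii $r$ for which some estimator $T(X_1,\dots,X_n)$ satisfies
$$\mathbb P\{\rho(T,\theta(f))>r\}\le\frac1{20}$$
for every process obeying (H.1)–(H.3).

**Theorem 3.1.** *For every $\mathcal F$ and $\theta$ as in Section 2.1, and for $10n^{-1/2}\le\delta\le1/25$,*
$$\frac12\,R\Big(8n,\ \frac{n\delta^2}{108}\Big)\ \le\ R^{\mathrm{erg}}(n,\delta)\ \le\ 2\,R\Big(\Big\lfloor\frac n{2500}\Big\rfloor,\ 201\,n\delta^2\Big).$$

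The theorem assumes no smoothness, boundedness or convexity. Its upper bound is attained by one estimator, which adapts to the realized drift.

**Theorem 3.2.** *Let $n\ge2500$, $m=\lfloor n/2500\rfloor$ and $\eta>0$. There is an estimator $\widehat\theta_n$, depending only on $\mathcal F,\theta,n,\eta$, with the following property. For every sequence satisfying (H.1), with any filtration, and every integer $1\le u\le n/16$,*
$$\mathbb P\big\{\rho(\widehat\theta_n,\theta(f))>2R(m,8u)+\eta,\ \ n\Delta_n^2\le u\big\}\le8e^{-u}.\tag{3.1}$$
*If (H.2) also holds and $\eta=1/n$, then almost surely, for all large $n$,*
$$\rho(\widehat\theta_n,\theta(f))\le2R\big(m,\ 8\lceil n\Delta_n^2+2\log n\rceil\big)+\frac1n.\tag{3.2}$$

### 3.1. Convex models

The answer becomes explicit under the following assumption on the model.

**(H.4)** The family $\mathcal F$ is convex, and there are $f_0\in\mathcal F$ and $B\ge1$ such that $f\le Bf_0$ for all $f\in\mathcal F$. The space $\Theta$ is a separable real normed space, and $\theta$ is affine.

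Write $|g|_0^2=\int g^2/f_0$. Following [11], define the modulus
$$\omega(t)=\sup\{\|\theta(f)-\theta(g)\|_\Theta:\ f,g\in\mathcal F,\ |f-g|_0\le t\}.$$

**Theorem 3.3.** *Assume (H.4), and let $10n^{-1/2}\le\delta\le1/25$. Then*
$$\max\Big(r_n,\frac{\omega(\delta)}8\Big)\le R^{\mathrm{erg}}(n,\delta)\le C_B\big(r_n+\omega(\delta)\big),$$
*where $C_B$ depends only on $B$. The same bounds hold if all conditional densities are required to belong to $\mathcal F$.*

**Remark 3.1.** Without convexity, the sampling error and the drift can interact. Consider densities that are constant on $J$ equal cells of $[0,1]$. We test the uniform density against those at total variation distance at least $\varepsilon$, taking $\Theta=\{0,1\}$.

For small $\varepsilon$ and large $u$, error probabilities $e^{-u}$ require, and are achieved by, an independent sample of size of order $(\sqrt{Ju}+u)/\varepsilon^2$ [14]. Theorem 3.1 therefore gives the critical separation
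$$\varepsilon^2\asymp\delta\sqrt{J/n}+\delta^2,$$
when this quantity is small and $n\delta^2$ is large. For $J\asymp n^{1/2}$ and $\delta=n^{-3/8}$, the separation has order $n^{-5/16}$. Both $\delta$ and the separation for independent data have the smaller order $n^{-3/8}$.

**Remark 3.2.** The term $\Delta_{n,2}$ cannot be omitted. Take $J=2n$ cells. One process runs cyclically through $n$ disjoint pairs of cells, and another runs cyclically through $n$ single cells. Each starts at a uniform phase and draws uniformly from its current set. Both are stationary and ergodic, and both have $\bar f_n=f$.

The first marginal is uniform, while the second is at distance $1/2$ from it. After averaging over the arrangements of cells, the two samples have the same law, so no test succeeds. Independent data permit exponentially small errors in this problem.

## 4. Application to partial derivatives and to the mode

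Let $\mathcal H$ be the set of densities on $[0,1]^d$ whose Hölder norm of order $s$ is at most $A$, where $A>1$ and the constant function $1$ has norm one. For noninteger $s$, this is a ball of the Besov space $\mathbf B_{s,\infty,\infty}$. Take $\theta(f)=\partial^\beta f$ with $|\beta|<s$, and put
$$\gamma=\frac{s-|\beta|}{2s+d}.$$
The classical rates for independent data are $r_n\asymp n^{-\gamma}$ in $L_2$ and $r_n\asymp(\log n/n)^\gamma$ in the uniform norm; see [2, 3].

**Corollary 4.1.** *Let $\mathcal F=\mathcal H$ and $10n^{-1/2}\le\delta\le1/25$. Then*
$$R^{\mathrm{erg}}(n,\delta)\asymp\begin{cases}n^{-\gamma}+\delta^{(s-|\beta|)/s}&\text{in }L_2,\\[2pt] (\delta^2+n^{-1}\log n)^{\gamma}&\text{in the uniform norm.}\end{cases}$$
*These orders are unchanged if the conditional densities must lie in $\mathcal H$. Moreover, one sequence of estimators satisfies, for every process obeying (H.1) and (H.2),*
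$$\|\widehat\theta_n-\partial^\beta f\|_\infty=O\big((\Delta_n^2+n^{-1}\log n)^\gamma\big)\quad\text{almost surely.}$$

Thus the minimax $L_2$ rate for independent data survives exactly when $\delta=O(n^{-s/(2s+d)})$, whatever the order of the derivative. The uniform rate survives exactly when $\delta^2=O(\log n/n)$. In particular, smoothness of the conditional densities, as assumed in [1], does not remove the drift from the minimax rate.

For the mode, let $s>2$. Let $\mathcal M$ consist of the $f\in\mathcal H$ having a point $\theta(f)\in[0,1]^d$ such that
$$f(\theta(f))-f(x)\ge\kappa|x-\theta(f)|^2\quad\text{for all }x\in[0,1]^d.$$

**Corollary 4.2.** *Let $\kappa>0$ be sufficiently small in terms of $A,s,d$. Suppose that $10n^{-1/2}\le\delta\le1/25$ and $n\delta^2\ge\log n$. For the mode over $\mathcal M$, with Euclidean loss,*
$$R^{\mathrm{erg}}(n,\delta)\asymp\delta^{2(s-1)/(2s+d)}.$$

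**Remark 4.1.** The drift can be bounded for the Gaussian Gegenbauer processes discussed in [1], which are not strongly mixing. Normalize the variance to one, and write $X_i=\mu_i+\sigma\epsilon_i$, where $\mu_i=\mathbb E(X_i\mid\mathcal G_{i-1})$ and $\epsilon_i$ is standard normal. Put $c_j=\operatorname{Cov}(\mu_0,\mu_j)$. Mehler's formula gives
$$\mathbb E\int\frac{(f_0-f)(f_j-f)}f=\frac{c_j}{1-c_j}\le c_j+\frac{c_j^2}{\sigma^2},$$
where here $f_0$ is the conditional density at time zero. Consequently,
$$\mathbb E\Delta_n^2\le\operatorname{Var}\Big(\frac1n\sum_{i=1}^n\mu_i\Big)+\frac1{n\sigma^2}\Big(1+2\sum_{j=0}^{n-1}c_j^2\Big).$$

Suppose that the poles lie in $(0,\pi)$, and let $\nu<1/2$ be the largest memory parameter. The variance term is $O(1/n)$, and $c_j=O(j^{2\nu-1})$ by the asymptotics in [15]. Hence $\mathbb E\Delta_n^2=O(1/n)$ if $\nu<1/4$, and $\mathbb E\Delta_n^2=O(n^{4\nu-2})$ if $\nu>1/4$. The drift is invariant under one-to-one transformations of the observations, so these bounds extend to any marginal density on the line.

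## 5. Concluding remarks

For ergodic processes with conditional densities, minimax estimation under a bound on the drift reduces to estimation from independent data at high confidence. Upper and lower bounds both transfer, so a new parameter or model needs no further analysis of the dependence.

The constants have not been optimized, and the estimators are not computationally efficient. The results concern errors and not limit laws. The lower bounds are minimax, so the unfavorable process may depend on $n$. Processes without conditional densities, such as the autoregressions with discrete innovations listed in [1], are not covered.

## A. Proofs

Let $P$ be the law with density $f$. Put $p_i=f_i/f$ and $\bar p=n^{-1}\sum_i p_i$, so that
$$\Delta_{n,1}^2=P(\sqrt{\bar p}-1)^2,\qquad \Delta_{n,2}^2=n^{-2}\sum_iP[p_i(p_i\wedge n)].$$
Unmarked norms and inner products are those of $L_2(P^j)$, for the appropriate $j$. Fix an enumerated countable dense set $\Theta_0\subset\Theta$.

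**Proof of Lemma 3.1.** The sequence $(f_i)$ is stationary and ergodic in $L_1(\mathbb R^d)$, with mean $f$. The vector-valued ergodic theorem [8] gives $\Delta_{n,1}^2\le\|\bar f_n-f\|_1\to0$ almost surely. For each fixed $J$, Birkhoff's theorem gives
$$\limsup_n\Delta_{n,2}^2\le\mathbb E\,P[p_1\min(1,p_1/J)].$$
The right side tends to zero as $J\to\infty$. Since $\Delta_n^2\le3$, convergence in mean square follows. ∎

The next lemma compares a random subsample with an independent sample. It does not require the marginal laws to equal $P$.

**Lemma A.1.** *Let $X_1,\dots,X_n$ be adapted, with conditional laws $p_iP$ satisfying $\sum_ip_i\le5n$. Put $h_i=p_i-1$ and*
$$A_v=\Big\{\Big\|\sum_ih_i\Big\|^2+\sum_i\|h_i\|^2\le nv\Big\}.$$
*Let $1\le m\le n/2500$, and let $S$ be an independent random $m$-tuple from $\{1,\dots,n\}$. For every Borel function $F:(\mathbb R^d)^m\to[0,1]$,*
$$\mathbb E[F(X_S)\mathbf 1_{A_v}]\le4e^{v/20}(P^mF)^{1/2}.$$

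**Proof.** By approximation in $L_1$ of the sum of $P^m$ and the law of $X_S$, we may assume that $F$ is constant on products of cells of a finite partition. Replacing the observations by their cells averages each $p_i$ over the cells. This preserves $\sum_ip_i\le5n$ and can only enlarge $A_v$. We may therefore work on a finite alphabet on which $P$ is positive. We may also symmetrize $F$.

*Step 1: Completion to a Poisson process.* This step is a discrete form of the time-change theorem for point processes [16]. Take standard exponential variables $e_1,\dots,e_n$, independent of each other and of $\mathcal G_n$. Set
$$\xi_i=e_i\wedge\log2,\qquad I=\{i:e_i\le\log2\},\qquad\Lambda=\sum_i\xi_ip_i.$$
Then $\mathbb E\xi_i=\mathbb P(i\in I)=1/2$ and $\Lambda\le4n$. For a function $g$ on the alphabet, define
$$G(g)=e^{-\langle\Lambda,g\rangle}\prod_{i\in I}(1+g(X_i)).$$

This is a product of one factor for each index $i$. With $a=\langle p_i,g\rangle$, the conditional mean of the $i$th factor, given $\mathcal G_{i-1}$ and $e_1,\dots,e_{i-1}$, is
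$$(1+a)\int_0^{\log2}e^{-(1+a)t}\,dt+2^{-(1+a)}=1.$$
Hence $\mathbb EG(g)=1$.

Let $\mathcal K=\sigma(\mathcal G_n,e_1,\dots,e_n)$. Given $\mathcal K$, add to the points $(X_i)_{i\in I}$ a Poisson process with intensity $(4n-\Lambda)P$. Call the resulting multiset $\Pi$, and put
$$G^*(g)=e^{-4nPg}\prod_{x\in\Pi}(1+g(x)).$$
Then $\mathbb E[G^*(g)\mid\mathcal K]=G(g)$, so $\mathbb EG^*(g)=1$ for all $g$. This identifies $\Pi$ as a Poisson process with intensity $4nP$. In particular,
$$\mathbb E[G^*(g)G^*(g')]=e^{4n\langle g,g'\rangle}.$$

Expand $G(g)=\sum_j\langle W_j,g^{\otimes j}\rangle/j!$ with symmetric random coefficients $W_j$, and define $W_j^*$ from $G^*$ in the same way. Poisson counts have all exponential moments, so we may compare coefficients under the expectations. We obtain $W_j=\mathbb E[W_j^*\mid\mathcal K]$ and
$$\mathbb E\big[\langle W_j^*,g^{\otimes j}\rangle\langle W_j^*,g'^{\otimes j}\rangle\big]=j!\,(4n)^j\langle g,g'\rangle^j.$$
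Tensor powers span the symmetric functions. By bilinearity and Jensen's inequality, every deterministic symmetric function $H$ satisfies
$$\mathbb E\langle W_j,H\rangle^2\le j!\,(4n)^j\|H\|^2.\tag{A.1}$$

*Step 2: The weighted drift.* Put
$$Z=\sum_i\xi_ih_i,\qquad Z_0=\sum_i(\xi_i-\tfrac12)h_i,\qquad\Sigma=\sum_ih_i\otimes h_i.$$
The operator $\Sigma$ annihilates constants. If $Pg=0$, then
$$\langle\Sigma g,g\rangle=\sum_i\langle p_i,g\rangle^2\le\sum_i\langle p_i,g^2\rangle\le5n\|g\|^2.$$
Thus its eigenvalues are at most $5n$.

Let $\Gamma$ be an independent standard Gaussian vector in $L_2(P)$. Use the identity $e^{\|z\|^2/2}=\mathbb E e^{\langle z,\Gamma\rangle}$ and Hoeffding's bound $\mathbb Ee^{t(\xi_i-1/2)}\le e^{t^2/8}$. They give
$$\mathbb E\big[e^{\|Z_0\|^2/(5n)}\mid\mathcal G_n\big]\le\mathbb E_\Gamma e^{\langle\Sigma\Gamma,\Gamma\rangle/(20n)}=\det\Big(\mathrm{Id}-\frac\Sigma{10n}\Big)^{-1/2}\le e^{\operatorname{tr}\Sigma/(10n)}.$$
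Now $\operatorname{tr}\Sigma=\sum_i\|h_i\|^2$ and $\|Z\|^2\le\frac12\|\sum_ih_i\|^2+2\|Z_0\|^2$. Therefore $\mathbb E[e^{\|Z\|^2/(10n)}\mathbf 1_{A_v}]\le e^{v/10}$, and
$$\mathbb E[\|Z\|^{2l}\mathbf 1_{A_v}]\le l!\,(10n)^le^{v/10},\qquad l\ge0.\tag{A.2}$$

*Step 3: Orthogonal expansion.* Write the Hoeffding decomposition
$$F(y)=\sum_{k=0}^m\sum_{|J|=k}F_k(y_J),\qquad\sum_{k=0}^m\binom mk\|F_k\|^2=\|F\|^2.$$
Each $F_k$ is symmetric and centered in every variable. Let $U_k$ be the sum of $F_k(X_{i_1},\dots,X_{i_k})$ over ordered tuples of distinct indices in $I$.

For centered $g$, we have $\prod_{i\in I}(1+g(X_i))=G(g)e^{\langle Z,g\rangle}$. Compare the terms of degree $k$. Since $F_k$ is a linear combination of tensor powers of centered functions,
$$U_k=\sum_{j=0}^k\binom kj\langle W_j\otimes Z^{\otimes(k-j)},F_k\rangle.$$
The absolute value of the $j$th inner product is at most
$$\|Z\|^{k-j}\Big(\int\langle W_j,F_k(\cdot,y)\rangle^2\,P^{k-j}(dy)\Big)^{1/2}.$$
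The Cauchy–Schwarz inequality, (A.1) and (A.2) now yield
$$\begin{aligned}\mathbb E[|U_k|\mathbf 1_{A_v}]&\le e^{v/20}\|F_k\|\sum_{j=0}^k\binom kj\sqrt{j!(k-j)!}\,(4n)^{j/2}(10n)^{(k-j)/2}\\&\le e^{v/20}\|F_k\|\sqrt{k!}\,(6\sqrt n)^k.\end{aligned}\tag{A.3}$$

*Step 4: Summation.* The event $\{|I|\ge n/2\}$ has probability at least $1/2$ and is independent of $\mathcal G_n$. On this event, draw a random $m$-tuple $S'$ from $I$. Conditionally on the event and on $\mathcal G_n$, it has the law of $S$. Also,
$$\mathbb E[F(X_{S'})\mid\mathcal K]=\sum_{k=0}^m\binom mk\frac{U_k}{|I|(|I|-1)\cdots(|I|-k+1)}.$$
The denominator is at least $(n/4)^k$, and $\binom mk\sqrt{k!}\,\|F_k\|\le m^{k/2}\|F\|$. By (A.3),
$$\frac12\mathbb E[F(X_S)\mathbf 1_{A_v}]\le e^{v/20}\|F\|\sum_{k\ge0}\big(24\sqrt{m/n}\big)^k\le2e^{v/20}\|F\|.$$
Finally, $\|F\|^2\le P^mF$. ∎

We now remove the bound on $\sum_ip_i$ by discarding a few observations.

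**Lemma A.2.** *Assume (H.1), and let $m,S,F$ be as in Lemma A.1. Put $\Omega_u=\{n\Delta_n^2\le u\}$. On an enlarged probability space there is a random set $D\subset\{1,\dots,n\}$, with $S$ independent of $(\mathcal G_n,D)$, such that for all $u\ge1$,*
$$\mathbb P(|D|>4u,\ \Omega_u)\le e^{-u},\qquad\mathbb E\big[F(X_S)\mathbf 1_{\{S\cap D=\emptyset\}}\mathbf 1_{\Omega_u}\big]\le4e^u(P^mF)^{1/2}.$$

**Proof.** Define predictable functions recursively by
$$q_i=\min\Big(p_i,\ n,\ 4n-\sum_{j<i}q_j\Big).$$
Using independent randomization, put $i$ in $D$ with probability $1-q_i(X_i)/p_i(X_i)$. Given the enlarged past, this has probability $\lambda_i=1-Pq_i$.

Let $X_i'=X_i$ for $i\notin D$, and let $X_i'$ be a fresh draw from $P$ otherwise. Its conditional density with respect to $P$ is $p_i'=q_i+\lambda_i$, and $\sum_ip_i'\le5n$.

The average of the $q_i$ is $\bar q=4\wedge n^{-1}\sum_i(p_i\wedge n)$. Hence the function $b=(\bar p\wedge4)-\bar q$ satisfies $0\le b\le4$ and $Pb\le\Delta_{n,2}^2$. For $t\ge0$,
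$$(t-4)_+\le\tfrac43(\sqrt t-1)^2,\qquad((t\wedge4)-1)^2\le9(\sqrt t-1)^2.$$

The first inequality gives $\sum_i\lambda_i=nP(\bar p-\bar q)\le\frac43n\Delta_n^2$. Successive conditioning shows that $\exp\{|D|-(e-1)\sum_i\lambda_i\}$ has mean at most one. Markov's inequality proves the first assertion, since $4-\frac43(e-1)>1$.

The second inequality gives, with $h_i'=p_i'-1=q_i-Pq_i$,
$$\Big\|\sum_ih_i'\Big\|^2\le n^2P(\bar q-1)^2\le n^2(18\Delta_{n,1}^2+8\Delta_{n,2}^2).$$
Moreover, $\sum_i\|h_i'\|^2\le\sum_iPq_i^2\le n^2\Delta_{n,2}^2$. Thus $\Omega_u$ is contained in the event $A_{18u}$ for the sequence $X'$. Apply Lemma A.1 to $X'$, and note that $X_S=X_S'$ when $S\cap D=\emptyset$. ∎

**Proof of Theorem 3.2.** For each integer $1\le u\le n/16$, put $a_u=R(m,8u)+\eta/4$. Choose an estimator $t_u$ from $m$ independent observations with radius $a_u$ and failure probability at most $e^{-8u}$. If $a_u=\infty$, any estimator will do.

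Given data $x$, call $z\in\Theta$ *$u$-compatible* if some index set $D$ with $|D|\le4u$ satisfies
$$\Pr\{S\cap D=\emptyset,\ \rho(t_u(x_S),z)>a_u+\eta/4\}\le e^{-2u}.$$
This probability is over $S$ and the seed only.

The tuple $S$ avoids any given set of at most $8u\le n/2$ indices with probability at least
$$(1-2m/n)^{8u}\ge e^{-u}>2e^{-2u}.$$
So two $u$-compatible points are both within $a_u+\eta/4$ of a common value of $t_u$. Their distance is at most $2R(m,8u)+\eta$.

We select $u$ in the manner of Lepski [17]. Take the smallest $u$ for which some point of $\Theta_0$ is $u'$-compatible for all integers $u\le u'\le n/16$. Let $\widehat\theta_n$ be the first such point, or a fixed point if none exists. This defines a measurable estimator.

Apply Lemma A.2 with $F(y)=\Pr\{\rho(t_u(y),\theta(f))>a_u\}$, for which $P^mF\le e^{-8u}$. By Markov's inequality, outside a subset of $\Omega_u$ of probability at most
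$$e^{-u}+e^{2u}\cdot4e^ue^{-4u}=5e^{-u},$$
every point within $\eta/4$ of $\theta(f)$ is $u$-compatible.

Since $\Omega_u\subset\Omega_{u'}$ for $u'\ge u$, this holds simultaneously for all $u\le u'\le n/16$, outside a subset of $\Omega_u$ of probability at most $8e^{-u}$. Then both $\widehat\theta_n$ and $\theta(f)$ are $u$-compatible, which proves (3.1).

The sum of the bounds (3.1) over $u\ge2\log n$ is $O(n^{-2})$. By Lemma 3.1, $\lceil n\Delta_n^2+2\log n\rceil\le n/16$ eventually, almost surely. The Borel–Cantelli lemma gives (3.2). ∎

**Proof of Theorem 3.1.** For the upper bound, use (3.1) with $u=\lceil25n\delta^2\rceil$. The restrictions on $\delta$ give $n\ge2500$, $u\le n/16$ and $8u\le201n\delta^2$. By Markov's inequality, the total failure probability is at most $1/25+8e^{-u}<1/20$. Let $\eta\to0$.

For the lower bound, let $T$ have radius $r$ and failure probability at most $1/20$ under (H.1)–(H.3). Put
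$$N=8n,\qquad u=\lfloor n\delta^2/54\rfloor\ge1,\qquad k=18u\le n.$$
Since $u\ge n\delta^2/108$, it suffices to prove $R(N,u)\le2r$.

*Step 1: An estimator for independent data.* Given $x\in(\mathbb R^d)^N$, call $z\in\Theta$ *$r$-stable* if there is an index set $D$ with $|D|\le k$ such that, for every $D'$ with $|D'|\le k$,
$$\Pr\{\rho(T(x_S),z)>r\}<\tfrac12.$$
Here $S$ is a random $n$-tuple from the complement of $D\cup D'$.

An $r$-stable point and an $(r+\eta)$-stable point are within $2r+\eta$ of each other, as one sees by deleting the union of their two sets $D$. Our estimator is the first $(r+\eta)$-stable point of $\Theta_0$, or a fixed point if none exists. Its error is at most $2r+\eta$ whenever $\theta(f)$ is $r$-stable.

Fix $f\in\mathcal F$. Let $E$ be the permutation-invariant Borel set on which $\theta(f)$ is not $r$-stable. It remains to show that $P^N(E)\le e^{-u}$. Suppose otherwise. We will construct an admissible process on which $T$ fails too often.

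*Step 2: An unfavorable block.* As in Marton's argument [18], consider $Q=P^N(\cdot\mid E)$. Let $q$ be its common marginal density with respect to $P$. Superadditivity of relative entropy gives
$$N\,P(q\log q-q+1)\le\mathrm{KL}(Q\|P^N)\le u.$$
Since $t\log t-t+1\ge t/6$ for $t\ge2$, the set $D(x)=\{i:q(x_i)>2\}$ has expected size at most $6u$ under $Q$. Thus $E'=E\cap\{|D(x)|\le k\}$ satisfies $Q(E')\ge2/3$.

For $x\in E'$, let $D'(x)$ be the first set that violates the stability condition for $\theta(f)$ with $D=D(x)$. Draw $x$ from $P^N(\cdot\mid E')$. Then draw a random $2n$-tuple $S$ outside $D(x)\cup D'(x)$, and let $M$ be the law of $x_S$. This law is exchangeable and has three properties.

(a) On any $n$ consecutive coordinates, $T$ has error greater than $r$ with probability at least $1/2$. This follows from the choice of $D'(x)$.

(b) Its marginal density $w$ with respect to $P$ is at most $4$. Indeed, at least $6n$ indices remain and all points with $q>2$ have been removed, so
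$$w\le\frac{8n}{6n}\cdot\frac32\cdot q\,\mathbf 1_{\{q\le2\}}\le4.$$

(c) $\mathrm{KL}(M\|P^{2n})\le20u$. Indeed, an unrestricted random $2n$-tuple avoids any given set of at most $2k$ indices with probability at least $(2/3)^{2k}\ge e^{-k}$. Also $P^N(E')\ge\frac23e^{-u}$. Therefore
$$M\le\tfrac32e^{u+k}P^{2n}\le e^{20u}P^{2n}.$$

*Step 3: Restoring stationarity and the marginal.* By (b), $w'=(4-w)/3$ is a density with respect to $P$. Concatenate a two-sided independent sequence of blocks of length $2n$. Each block has law $M$ with probability $1/4$, and law $(w'P)^{2n}$ otherwise. Shift the sequence by an independent phase, uniform on $\{0,\dots,2n-1\}$.

The resulting process is stationary. It is ergodic, because a shift-invariant event has the same probability given each phase, and that probability is zero or one by ergodicity of the block sequence. Its marginal law is exactly $P$, since $w/4+3w'/4=1$.

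*Step 4: The drift of this process.* Recall that $P(\sqrt p-1)^2\le\mathrm{KL}(pP\|P)$ for any density $p$. By (b), (c) and superadditivity,
$$P(\sqrt{w'}-1)^2\le P(w'-1)^2=\tfrac19P(w-1)^2\le P(\sqrt w-1)^2\le\frac{10u}n.$$
For a block of law $M$, the chain rule and (c) give the same bound $10u/n$ for the expected squared Hellinger distance of the conditional law from $P$, averaged over the $2n$ positions.

The position of any fixed time in its block is uniform. Consequently,
$$\mathbb E\,P(\sqrt{p_i}-1)^2\le\frac{10u}n\tag{A.4}$$
when the filtration includes the phase and all block types. Conditional densities for the natural filtration are conditional expectations of these densities. By convexity, they also satisfy (A.4).

Convexity now gives $\mathbb E\Delta_{n,1}^2\le10u/n$. The inequality
$$t\min(1,t/n)\le4t/n+4(\sqrt t-1)^2$$
gives $\mathbb E\Delta_{n,2}^2\le(4+40u)/n$. Hence $\mathbb E\Delta_n^2\le54u/n\le\delta^2$, and the process satisfies (H.1)–(H.3).

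The times $1,\dots,n$ lie in a single block with probability at least $1/2$. By (a), the failure probability of $T$ is at least
$$\frac12\cdot\frac14\cdot\frac12=\frac1{16}>\frac1{20}.$$
This contradiction proves $P^N(E)\le e^{-u}$. Letting $\eta\to0$ completes the proof. ∎

Two further lemmas give Theorem 3.3. Under (H.4), convexity implies
$$\omega(at)\le a\,\omega(t)\qquad(a\ge1).\tag{A.5}$$

We also use the reverse hypercontractive inequality of [19]. If $\mathsf T=(1-b)\mathrm{Id}+bP$ with $0<b<1$, then for nonnegative $\psi$,
$$\|\mathsf T^{\otimes k}\psi\|_{L_q(P^k)}\ge\|\psi\|_{L_p(P^k)}\quad\text{whenever }q<p<1\text{ and }1-b\le\frac{1-p}{1-q}.\tag{A.6}$$
For bounded $\psi$, the statement on finite spaces extends to our setting by approximation with finite partitions.

**Lemma A.3.** *Assume (H.4). For $n\ge5000$, $m=\lfloor n/2500\rfloor$ and $u\ge1$,*
$$R(m,u)\le C_B\big(r_n+\omega(\sqrt{u/n})\big).$$

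**Proof.** Assume that the right side is finite. Put $k=\lfloor m/2\rfloor\ge n/10^4$ and $z=u+2$. We use $k$ observations to produce a list of candidates and another $k$ to select one.

*Step 1: Reducing the sample size.* Let $r>r_n$ and $\varepsilon=k/(20n)$. To simulate $n$ observations from $\varepsilon f+(1-\varepsilon)f_0$, we need a binomial number of observations from $f$. This number exceeds $k$ with probability at most $1/20$. Since $\theta$ is affine, we obtain an estimator $t$ from $k$ observations with radius $a=r/\varepsilon\le Cr$ and failure probability at most $1/10$, uniformly over $\mathcal F$.

*Step 2: The list.* Let $P_0$ have density $f_0$, and put $Q=(P+P_0)/2$. Replace each of the first $k$ observations, independently with probability $1/2$, by a draw from $P_0$. Call the result $Y$. This operation has kernel $K(x,\cdot)=(\delta_x+P_0)/2$. Set
$$\phi(y)=\Pr\{\|t(y)-\theta((f+f_0)/2)\|_\Theta\le a\},$$
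so that $Q^k\phi\ge1/2$.

With $b=1/(2B)$, we have $K(x,\cdot)\ge bQ$. Hence $K=(1-b)K'+bQ$ for a Markov kernel $K'$ satisfying $PK'=Q$. It follows that $K^{\otimes k}\phi=\mathsf T^{\otimes k}\psi$, where $\psi=K'^{\otimes k}\phi$ takes values in $[0,1]$ and has mean at least $1/2$.

Apply (A.6) with $p=b/2$ and $q=-p$. This gives
$$P^k\big[(K^{\otimes k}\phi)^{-p}\big]\le\frac1{P^k\psi^p}\le2.$$
Thus $K^{\otimes k}\phi\ge e^{-4Bz}$ except with probability $2e^{-z}$.

Repeat the randomization independently $L=\lceil ze^{4Bz}\rceil$ times on the same data. Form the candidates $a_l=2t(Y^{(l)})-\theta(f_0)$. Except with probability $3e^{-z}$, some candidate $a_*$ is within $2a$ of $\theta(f)$.

*Step 3: Linear functionals.* Let $\ell$ be a linear functional on $\Theta$ of norm at most one. Put $z'=z+2\log L$ and $\tau=\sqrt{z'/k}$. The function
$$\Phi(g-g')=\ell\theta(g)-\ell\theta(g')$$
is well defined and affine on the symmetric convex set $\mathcal F-\mathcal F$. By (A.5),
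$$\Phi(h)-\omega(\tau)\le\frac{\omega(\tau)}\tau|h|_0.$$
The Hahn–Banach sandwich theorem and symmetry give a function $v$ with
$$\|v\|_{L_2(P_0)}\le\frac{\omega(\tau)}\tau,\qquad\Big|\Phi(h)-\int vh\Big|\le\omega(\tau)\quad\text{for }h\in\mathcal F-\mathcal F.$$

The variance of $v(X)$ is at most $B\omega(\tau)^2/\tau^2$. If $z'\le k/9$, a median of means therefore estimates $\int vf$ within $C\sqrt B\,\omega(\tau)$, with failure probability at most $e^{-z'}$. If $z'>k/9$, the constant $\int vf_0$ has this accuracy, because $|f-f_0|_0\le\sqrt B$. In either case we obtain an estimator $\widehat\ell$ of $\ell\theta(f)$ with error at most $e_*=C\sqrt B\,\omega(\tau)$, except with probability $e^{-z'}$.

*Step 4: Selection.* We use a minimum distance rule, as in [20]. For each pair of candidates, choose from a fixed countable norming family a functional satisfying
$$|\ell(a_l-a_{l'})|\ge\tfrac12\|a_l-a_{l'}\|_\Theta.$$
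Estimate these functionals from the second group of observations. There are at most $L^2$ of them, so all errors are at most $e_*$ except with probability $e^{-z}$.

Select a candidate $\widehat a$ minimizing $\max_\ell|\ell(\widehat a)-\widehat\ell|$. On the good events, this minimum is at most $2a+e_*$. The functional for the pair $(\widehat a,a_*)$ then gives $\|\widehat a-a_*\|_\Theta\le4(2a+e_*)$. Hence
$$\|\widehat a-\theta(f)\|_\Theta\le10a+4e_*$$
except with probability $4e^{-z}\le e^{-u}$. Since $z'\le C_Bu$, the result follows from (A.5) on letting $r\downarrow r_n$. ∎

**Lemma A.4.** *Let $10n^{-1/2}\le\delta\le1/25$. Suppose that $f,f+v\in\mathcal F$, $|v|\le f$ and $\int v^2/f\le\delta^2/2$. Then*
$$R^{\mathrm{erg}}(n,\delta)\ge\tfrac12\rho(\theta(f),\theta(f+v)).$$
*The bound uses only processes whose conditional densities have the form $f+av$ with $|a|\le1$.*

**Proof.** Let $(Z_i)$ be the stationary Markov chain on $\{-1,1\}$ that changes state with probability $1/(2n)$. Given the chain, draw the $X_i$ independently from $f+Z_iv$. This process is stationary and ergodic with marginal density $f$. Its conditional densities have the stated form, and $\Delta_n^2\le\delta^2/2+2/n\le\delta^2$.

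With probability at least $1/4$, we have $Z_1=\dots=Z_n=1$. On this event the sample is independent with density $f+v$, which is itself an admissible process. An estimator with radius below the asserted bound would therefore fail on the switching process with probability at least $\frac14\cdot\frac{19}{20}>\frac1{20}$. ∎

**Proof of Theorem 3.3.** The upper bound follows from Theorem 3.1, Lemma A.3 and (A.5). Independent sequences are admissible, so $R^{\mathrm{erg}}(n,\delta)\ge r_n$.

Given $g,g'\in\mathcal F$ with $|g-g'|_0\le\delta$, take
$$f=\frac{2f_0+g+g'}4,\qquad v=\frac{g-g'}4.$$
Then $f\pm v\in\mathcal F$ and $\int v^2/f\le\delta^2/8$. Lemma A.4 gives the lower bound $\|\theta(g)-\theta(g')\|_\Theta/8$. Take the supremum over $g,g'$. All conditional densities used in these lower bounds belong to $\mathcal F$. ∎

**Proof of Corollary 4.1.** Assumption (H.4) holds with $f_0=1$ on the cube. For the uniform norm we take $\Theta=C([0,1]^d)$.

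Let $g\in\mathcal H-\mathcal H$ with $\|g\|_2\le t\le1$. Taylor approximation on cubes of side comparable to $h\le1$, together with the equivalence of norms on polynomials of bounded degree, gives
$$\|\partial^\beta g\|_2\le C(h^{-|\beta|}t+h^{s-|\beta|}),\qquad\|\partial^\beta g\|_\infty\le C(h^{-|\beta|-d/2}t+h^{s-|\beta|}).$$
Choose $h=t^{1/s}$ in the first inequality and $h=t^{2/(2s+d)}$ in the second. We obtain $\omega(t)\le Ct^{(s-|\beta|)/s}$ and $\omega(t)\le Ct^{2\gamma}$, respectively.

Both orders are attained by perturbing $1$ with smooth bumps of integral zero, width $h$ and height $ch^s$. One uses of order $h^{-d}$ disjoint bumps in the first case and a single bump in the second. Theorem 3.3 gives the minimax orders. The almost sure bound follows from (3.2) and Lemma A.3. ∎

**Proof of Corollary 4.2.** For $f,g\in\mathcal M$, adding the two defining inequalities gives
$$2\kappa|\theta(f)-\theta(g)|^2\le(f-g)(\theta(f))-(f-g)(\theta(g))\le\|\nabla f-\nabla g\|_\infty|\theta(f)-\theta(g)|.$$
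Apply Theorem 3.3 over $\mathcal H$ to the parameter $\nabla f$. As in Corollary 4.1, its uniform error is at most $C\delta^{2(s-1)/(2s+d)}$, because $n\delta^2\ge\log n$. From a countable $C^1$-dense subset of $\mathcal M$, choose a density whose gradient is nearly closest to the estimate, and return its mode. This proves the upper bound.

For the lower bound, let $x_*$ be the center of the cube. Take the density $f(x)=c_*-2\kappa|x-x_*|^2$. For small $\kappa$, it is at least $1/2$ and has Hölder norm below $A$. Let $\psi$ be smooth, odd and supported in $[-1/2,1/2]^d$, with $\nabla\psi(0)\ne0$. Put
$$h=\delta^{2/(2s+d)},\qquad v(x)=ch^s\psi\big((x-x_*)/h\big).$$

For a sufficiently small fixed $c$, we have $f+v\in\mathcal H$, $|v|\le f$ and $\int v^2/f\le\delta^2/2$. The Hessian of $f+v$ then has eigenvalues in $[-6\kappa,-2\kappa]$, so $f+v\in\mathcal M$. Its mode is either on the boundary of the cube or at distance at least $|\nabla v(x_*)|/(6\kappa)$ from $x_*$. In both cases the distance is at least a constant multiple of $h^{s-1}$. Lemma A.4 completes the proof. ∎
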